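# A Short Convergence Proof for Policy Optimization with Differentiable Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zuliani, Balta and Lygeros tune a model predictive controller for an unknown system by mixing a model-based gradient with a zeroth-order estimate. We give a short, self-contained proof of their convergence theorem: almost surely, the iterates converge to the set of Goldstein Fritz-John $\delta$-critical points. The proof follows the gap between the smoothed cost and its Moreau envelope, and consists of two telescoping sums. It needs no o-minimal geometry, differential inclusions, martingale convergence, or regularity of the proximal map. We also show that convergence has to be understood in this sense, since under the same assumptions the iterates need not have a single limit.

## 1. Introduction

Policy optimization for model predictive control (MPC) adjusts the parameters of the controller to reduce a closed-loop cost. When the plant is unknown, gradients computed from a model are biased, while estimates computed from experiments are noisy. Zuliani et al. (2025), following the gray-box scheme of He et al. (2024), use a convex combination of the two. Their main result, Theorem 4, asserts convergence to a Goldstein Fritz-John $\delta$-critical point. Their argument verifies the hypotheses of a theorem of Davis et al. (2020) on differential inclusions, and relies on the smoothed cost being definable in an o-minimal structure.

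In this paper we prove the result directly, under the same assumptions and stepsize conditions. The word "converges" needs care. Theorem 3.2 of Davis et al. (2020), on which the original proof rests, shows that *every accumulation point* is critical. We prove this conclusion, with probability one. The stronger reading, that the whole sequence has one limit, is false under the stated hypotheses, as we show by a counterexample.

**Related work:** The simplest existing route we know to almost sure stationarity of projected stochastic gradient methods goes through the Moreau envelope. Davis and Drusvyatskiy (2018) proved a one-step inequality for the envelope. Li and Milzarek (2022, Corollary 3.6) used such an inequality to obtain almost sure stationarity for unbiased estimates. That route measures stationarity by the *gradient* of the envelope. It therefore needs a strongly convex proximal problem, differentiability of the envelope, Lipschitz continuity of its gradient, and a comparison of that gradient with the optimality residual. It ends with an abstract theorem proved by martingale convergence and a level-crossing argument.

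We borrow the one-step comparison from the proof of Theorem 2.1 of Davis and Drusvyatskiy (2018), but measure stationarity by the *gap* between the function and its envelope. This gap is the intermediate quantity in their proof when their two curvature parameters are set equal, a case their theorem excludes. Its required properties follow directly from the definition, and none of the tools just listed is needed. Our last step is a known fact about sequences (Alber et al., 1998; Mairal, 2013), which we prove by telescoping squares.

The smoothing identities we use are due to Flaxman et al. (2004) and Lin et al. (2022), and we include their proof. Pougkakiotis and Kalogerias (2025) combine smoothing with the Moreau envelope to get finite-time bounds. Kong (2026) gives a definable stochastic example without a limit, but its stepsizes are not square-summable, so it does not apply here.

**Notation:** $\mathbb B$ and $\mathbb S$ are the closed Euclidean unit ball and the unit sphere of $\mathbb R^n$. The random vectors $w$ and $v$ are uniform on $\mathbb B$ and $\mathbb S$, respectively. For a nonempty closed convex set $\Theta$, the projection $\Pi_\Theta$ is $1$-Lipschitz, and $\mathcal N_\Theta(\theta)=\{z:\langle z,y-\theta\rangle\le0\ \ \forall y\in\Theta\}$ is the normal cone. Jacobians of scalar functions are identified with vectors.

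**Outline:** Sections 2–4 describe the setting and the two gradient estimates. Section 5 states and proves the theorem. Appendix A contains the counterexample, which the proof does not use.

## 2. Preliminaries

### 2.1. Conservative Jacobians

A conservative Jacobian of a locally Lipschitz map is a nonempty-valued, outer semicontinuous, locally bounded set-valued map that satisfies the chain rule almost everywhere along absolutely continuous curves (Bolte and Pauwels, 2021). We use only local boundedness, which implies boundedness on compact sets.

### 2.2. Stationary points in nonsmooth optimization

Let $\partial_c\varphi$ be the Clarke subdifferential of a locally Lipschitz function $\varphi$. Its Goldstein $\delta$-subdifferential is
$$\partial_\delta\varphi(\theta)=\operatorname{co}\bigcup_{y\in\theta+\delta\mathbb B}\partial_c\varphi(y).$$
This set is convex and compact. It contains $\nabla\varphi(y)$ whenever $\varphi$ is differentiable at $y\in\theta+\delta\mathbb B$.

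Consider minimizing $\varphi$ over $\Theta$ subject to $h=0$. Zuliani et al. (2025), adapting Grimmer and Jia (2025), call $\theta\in\Theta$ a *Goldstein Fritz-John $\delta$-critical point* if
$$0\in\lambda_0\partial_\delta\varphi(\theta)+\lambda_1\partial_\delta h(\theta)+\mathcal N_\Theta(\theta)\quad\text{for some }\lambda_0,\lambda_1\ge0\text{ with }\lambda_0+\lambda_1=1.\tag{1}$$
We use their definition, which does not include feasibility.

## 3. Problem Formulation

Given $x_0$ and a parameter $\theta\in\Theta\subset\mathbb R^n$, the closed loop
$$x_{t+1}=f(x_t,u_t),\qquad u_t=\operatorname{MPC}(x_t,\theta),\qquad t=0,\dots,T-1,$$
produces trajectories $x(\theta)$ and $u(\theta)$. The dynamics $f$ are unknown, and the controller predicts with a model $g$. Write $C(\theta)=C(x(\theta),u(\theta))$ for the closed-loop cost. Let $P(\theta)\ge0$ be a penalty that vanishes exactly when the state constraints hold, and set $\mathcal C=C+P$. The problem is
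$$\operatorname*{minimize}_{\theta\in\Theta}\ \ \mathcal C(\theta)\quad\text{subject to}\quad P(\theta)=0.\tag{2}$$

## 4. Gradient Estimation

### 4.1. Model-based estimation

The first estimate differentiates the closed loop with $g$ in place of $f$. Starting from $J_{x_0}=0$, it computes
$$\begin{aligned}
J_{u_t}&=J_{\mathrm{MPC},x}J_{x_t}+J_{\mathrm{MPC},\theta},\\
J_{x_{t+1}}&=J_{g,x}J_{x_t}+J_{g,u}J_{u_t},\\
J_{\mathcal C}(\theta)&=J_{C,x}J_x+J_{C,u}J_u.
\end{aligned}\tag{3}$$
Here $J_{\mathrm{MPC}}$, $J_g$ and $J_C$ are arbitrary elements of conservative Jacobians, evaluated along the true trajectory. We take the selections to be Borel, so that the iterates below are random variables.

### 4.2. Model-free estimation

Fix $\delta>0$ and write $\varphi^\delta(\theta)=\mathbb E[\varphi(\theta+\delta w)]$. The second estimate is
$$J_{\mathcal C^\delta}(\theta,v)=\frac n\delta\,[\mathcal C(\theta+\delta v)-\mathcal C(\theta)]\,v.\tag{4}$$

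**Lemma 1.** *Let $\varphi$ be $L$-Lipschitz on a neighborhood of $\Theta+\delta\mathbb B$. Then $\varphi^\delta$ is differentiable at every $\theta\in\Theta$, and*
$$\nabla\varphi^\delta(\theta)=\mathbb E[\nabla\varphi(\theta+\delta w)]=\frac n\delta\,\mathbb E[\varphi(\theta+\delta v)\,v].\tag{5}$$
*In particular, $\nabla\varphi^\delta(\theta)\in\partial_\delta\varphi(\theta)$, and $\nabla\varphi^\delta$ is $(nL/\delta)$-Lipschitz on $\Theta$.*

**Proof.** By Rademacher's theorem, $\varphi$ is differentiable at $\theta+\delta w$ for almost every $w$. Its difference quotients are bounded by $L$, so dominated convergence gives differentiability and the first equality. The second equality is the divergence theorem for the Lipschitz function $w\mapsto\varphi(\theta+\delta w)$, together with $\operatorname{area}(\mathbb S)=n\operatorname{vol}(\mathbb B)$. The first expectation averages elements of the compact convex set $\partial_\delta\varphi(\theta)$, so it lies in that set. The second expression is $(nL/\delta)$-Lipschitz in $\theta$. ∎

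## 5. The Algorithm

Let $\theta_0\in\Theta$, and let $v_0,v_1,\dots$ be independent and uniform on $\mathbb S$. The update of Zuliani et al. (2025) is
$$d_k=\eta_kJ_{\mathcal C}(\theta_k)+(1-\eta_k)J_{\mathcal C^\delta}(\theta_k,v_k),\qquad \theta_{k+1}=\Pi_\Theta[\theta_k-\alpha_kd_k].\tag{6}$$

### 5.1. Convergence to Goldstein $\delta$-critical points

We keep their hypotheses, although definability plays no role in our proof.

**Assumption 1.** *The maps $f$, $g$, $C$, $P$ and $\operatorname{MPC}$ are locally Lipschitz and definable.*

**Assumption 2.** *$\Theta$ is compact, convex and definable.*

Both (4) and $\partial_\delta$ involve parameters outside $\Theta$. As is implicit in the original statement, Assumption 1 is therefore understood on an open set of parameters containing $\Theta+\delta\mathbb B$. The deterministic sequences $\alpha_k>0$ and $\eta_k\in[0,1]$ satisfy
$$\sum_k\alpha_k=\infty,\qquad\sum_k\alpha_k^2<\infty,\qquad\sum_k\alpha_k\eta_k<\infty.\tag{7}$$
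Let $Z=\{\theta\in\Theta:0\in\nabla\mathcal C^\delta(\theta)+\mathcal N_\Theta(\theta)\}$.

**Theorem 2.** *Suppose that Assumptions 1 and 2 and conditions (7) hold. With probability one, every accumulation point of the iterates (6) lies in $Z$, and $\operatorname{dist}(\theta_k,Z)\to0$. Every $\bar\theta\in Z$ satisfies*
$$0\in\partial_\delta\mathcal C(\bar\theta)+\mathcal N_\Theta(\bar\theta)\qquad\text{and}\qquad 0\in\tfrac12\partial_\delta C(\bar\theta)+\tfrac12\partial_\delta P(\bar\theta)+\mathcal N_\Theta(\bar\theta).\tag{8}$$
*Hence $\bar\theta$ is a Goldstein Fritz-John $\delta$-critical point of (2), whether the objective is written as $\mathcal C$ or as $C$.*

We first fix some constants. By composition and compactness, $C$, $P$ and $\mathcal C$ are Lipschitz on a neighborhood of $\Theta+\delta\mathbb B$. Let $L>0$ be a Lipschitz constant of $\mathcal C$ there, and put
$$F=\mathcal C^\delta,\qquad\rho=nL/\delta,\qquad D=\operatorname{diam}\Theta.$$
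The estimate (4) has norm at most $nL$. Its mean is $\nabla F(\theta)$, by (5) and $\mathbb Ev=0$. The estimate (3) is a fixed polynomial in entries of conservative Jacobians evaluated on compact sets, so it is bounded too. Let $M\ge1$ bound the norms of both estimates. Then $\|d_k\|\le M$, and $\|\nabla F\|\le M$ on $\Theta$.

For $\theta\in\Theta$, define the Moreau envelope and the gap by
$$V(\theta)=\min_{y\in\Theta}\Big\{F(y)+\frac\rho2\|\theta-y\|^2\Big\},\qquad G(\theta)=F(\theta)-V(\theta).$$
The minimizer need not be unique.

**Lemma 3.** *The gap $G$ is nonnegative and $K$-Lipschitz, where $K=L+\rho D$, and its zeros lie in $Z$. If $y$ attains the minimum in $V(\theta)$, then*
$$\langle\nabla F(\theta),\theta-y\rangle\ge G(\theta).\tag{9}$$

**Proof.** Choosing $y=\theta$ gives $G\ge0$. The function $F$ is $L$-Lipschitz, and $V$ is a minimum of $\rho D$-Lipschitz functions, so $G$ is $K$-Lipschitz. If $G(\theta)=0$, then $\theta$ minimizes $F+\frac\rho2\|\theta-\cdot\|^2$ over $\Theta$, and the first-order condition is $\theta\in Z$. Finally, $\nabla F$ is $\rho$-Lipschitz by Lemma 1. Integrating it along the segment from $y$ to $\theta$ gives
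$$\langle\nabla F(\theta),\theta-y\rangle\ge F(\theta)-F(y)-\frac\rho2\|\theta-y\|^2=G(\theta).\qquad∎$$

**Proof of Theorem 2.** Write $G_k=G(\theta_k)$.

*First sum.* Fix $v_0,\dots,v_{k-1}$, and hence $\theta_k$. Let $y$ attain the minimum in $V(\theta_k)$. Using the same $y$ in $V(\theta_{k+1})$, and $\Pi_\Theta[y]=y$, we get
$$V(\theta_{k+1})\le F(y)+\frac\rho2\|\theta_k-\alpha_kd_k-y\|^2\le V(\theta_k)-\rho\alpha_k\langle d_k,\theta_k-y\rangle+\frac\rho2M^2\alpha_k^2.$$
The mean of $d_k$ over $v_k$ is within $2M\eta_k$ of $\nabla F(\theta_k)$. Therefore (9) yields
$$\mathbb E_{v_k}[V(\theta_{k+1})]\le V(\theta_k)-\rho\alpha_kG_k+2\rho MD\,\alpha_k\eta_k+\frac\rho2M^2\alpha_k^2.$$
Since $y$ no longer appears, no measurable choice of it is needed. Take full expectations and sum over $k$. As $V$ is bounded, (7) gives $\mathbb E\sum_k\alpha_kG_k<\infty$. Thus $\sum_k\alpha_kG_k<\infty$ almost surely.

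*Second sum.* Fix an outcome for which this series converges. Since $\sum_k\alpha_k=\infty$, we have $\liminf_m G_m=0$. Since $\|\theta_{j+1}-\theta_j\|\le M\alpha_j$ and $a^2-b^2\le2a(a-b)$ for all real $a,b$,
$$G_j^2-G_{j+1}^2\le2G_j(G_j-G_{j+1})\le2KM\alpha_jG_j.$$
Sum from $j=k$ to $m-1$, and let $m\to\infty$ along a subsequence with $G_m\to0$. This gives
$$G_k^2\le2KM\sum_{j\ge k}\alpha_jG_j\longrightarrow0\qquad(k\to\infty).$$
By Lemma 3, every accumulation point lies in $Z$. Compactness of $\Theta$ then gives $\operatorname{dist}(\theta_k,Z)\to0$.

*Criticality.* Lemma 1, applied to each of $\mathcal C$, $C$ and $P$, shows that $\nabla F=\nabla C^\delta+\nabla P^\delta$ belongs to both $\partial_\delta\mathcal C$ and $\partial_\delta C+\partial_\delta P$. Since $\mathcal N_\Theta(\bar\theta)$ is a cone, (8) follows. ∎

The accumulation points of a bounded sequence with vanishing increments form a connected set. Hence, if $Z$ is totally disconnected (for example, finite or countable), $\theta_k$ converges almost surely to a single point of $Z$. Appendix A shows that some additional hypothesis is necessary for this conclusion.

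## 6. Conclusions and Future Work

The convergence theorem of Zuliani et al. (2025) follows from one inequality for the Moreau envelope and one for the square of its gap. The argument uses only a Lipschitz closed-loop cost, a bounded model-based direction, and a compact convex parameter set. We have not determined whether more restrictive choices, such as power-law sequences $\alpha_k$ and $\eta_k$, force a single limit for every definable cost.

## Appendix A. The Iterates Need Not Have a Limit

**Proposition 4.** *For every $\delta>0$ there is an instance satisfying Assumptions 1 and 2, with polynomial $\mathcal C$, for which the following holds. For a suitable initial point, Borel selection in (3), and sequences satisfying (7), the iterates (6) have no limit with probability at least $1/2$.*

The example uses non-monotone sequences $\alpha_k,\eta_k$ and a non-definable selection of Jacobians. The hypotheses of the original theorem allow both.

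**Proof.** Write $\theta=(p,r,s,z)$, and take
$$\Theta=[-2,2]^4,\qquad F(\theta)=s^3-3r^6s+pr^9.$$
On the two sheets $s=\sigma r^3$, $\sigma=\pm1$, we have
$$\nabla F=\big(r^9,\ 9(p-2\sigma)r^8,\ 0,\ 0\big).\tag{10}$$
The sheets are very close to each other and push $r$ in opposite directions. Cheap jumps between them can therefore hold $r$ away from zero while $p$ drifts.

*Step 1: the control problem.* The linear map $\varphi\mapsto\varphi^\delta$ preserves the top-degree part of a polynomial, so it is a bijection on polynomials of degree at most $10$. Choose a polynomial $c$ with $c^\delta=F$, and let $R=1+\max_\Theta\|\nabla c\|$.

Take states $x=(x',x'')\in\mathbb R^4\times\mathbb R$, inputs $u\in\mathbb R^4$, and no constraints, so that $P\equiv0$. Set $x_0=0$, $T=2$, and
$$f\equiv0,\qquad g(x,u)=(u,R\|x'\|),\qquad C(x,u)=c(u_0)+x_2''.$$
The MPC has horizon one and cost $\|u-\theta\|^2$. After eliminating the predicted state, it is a strongly convex quadratic program with solution $u=\theta$. All these data are semialgebraic and locally Lipschitz.

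The true state stays at zero, so $\mathcal C=c$ and $\mathcal C^\delta=F$. The subdifferential of the norm is a conservative Jacobian, and equals $\mathbb B$ at the origin. Thus (3) gives
$$J_{\mathcal C}(\theta)=\nabla c(\theta)+R\,\omega(\theta),$$
where $\omega(\theta)\in\mathbb B$ is the element selected at $(x_1,u_1)=(0,\theta)$. By the choice of $R$, every Borel map $\Theta\to\mathbb B$ can be realized as $J_{\mathcal C}$.

Let $M\ge1$ bound the estimate (4), let $\rho$ be a Lipschitz constant of $\nabla F$ on $\Theta$, and put $h_i=1/(M(i+1))$ for $i\ge0$.

*Step 2: an oscillating gradient sequence with summable errors.* We construct points $a_i=(p_i,r_i,\sigma_ir_i^3,2^{-i})\in[-1,1]^4$ such that $p_i$ has no limit and
$$\sum_ie_i<\infty,\qquad e_i:=\|a_{i+1}-a_i+h_i\nabla F(a_i)\|.$$
Start with $p_0=0$ and proceed in stages $j=3,4,\dots$. In stage $j$, let $\varepsilon=2^{-j}$ and $I=(-1)^j[\varepsilon,2\varepsilon]$. Begin the stage by resetting $r$ to the left endpoint of $I$ and $\sigma$ to $+1$. Then take the gradient steps given by (10),
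$$p_{i+1}=p_i-h_ir_i^9,\qquad r_{i+1}=r_i+9h_i(2\sigma_i-p_i)r_i^8.$$
After each step, set $\sigma=-1$ if $r$ is to the right of $I$, set $\sigma=+1$ if it is to the left, and otherwise keep $\sigma$. End the stage as soon as $(-1)^jp\le-1/2$.

While $|p|\le1$ and $|r|\le3\varepsilon$, each step moves $r$ in the direction $\sigma$ by at most $27(3\varepsilon)^8\le\varepsilon/2$. Hence $r$ stays within $\varepsilon/2$ of $I$, and $\varepsilon/2\le|r|\le3\varepsilon$. Meanwhile $p$ moves monotonically toward its stopping value, by steps between $h_i(\varepsilon/2)^9$ and $1/2$. So $|p|\le1$ throughout, and each stage ends because $\sum_i h_i=\infty$. In particular, $p_i\ge1/2$ and $p_i\le-1/2$ both occur infinitely often.

Each step satisfies $|\Delta r|\le54|\Delta p|/\varepsilon$, so $r$ travels at most $108/\varepsilon$ during the stage. Each switch of $\sigma$ requires a crossing of $I$, so there are at most $108/\varepsilon^2$ switches. The total variation of $s=\sigma r^3$ during the stage is therefore at most
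$$27\varepsilon^2\cdot\frac{108}{\varepsilon}+54\varepsilon^3\cdot\frac{108}{\varepsilon^2}=O(\varepsilon).$$
The next reset changes $r$ and $s$ by $O(\varepsilon)$. The only other contributions to the errors $e_i$ are the increments of $z$, whose sizes sum to $1$. Since $\sum_j2^{-j}<\infty$, we obtain $\sum_ie_i<\infty$.

*Step 3: the algorithm visits every $a_i$.* Put
$$N_i=8^{i+2},\qquad\kappa_i=e_i+\rho Mh_i^2+2^{-i-2}.$$
Start at $\theta_0=a_0$ and run (6) in blocks. Block $i$ consists of $N_i$ iterations with $(\alpha,\eta)=(h_i/N_i,0)$, followed by one iteration with $(\alpha,\eta)=(\kappa_i,1)$. Conditions (7) hold because $\sum_i h_i=\infty$, $\sum_i h_i^2<\infty$ and $\sum_i\kappa_i<\infty$.

The sets
$$U_i=\{\theta\in\Theta:\ \|\theta-a_{i+1}\|\le\kappa_i,\ \ |z-2^{-i}|\le2^{-i-2}\}$$
are pairwise disjoint. By Step 1, we may choose $J_{\mathcal C}(\theta)=(\theta-a_{i+1})/\kappa_i$ on $U_i$, and $J_{\mathcal C}=0$ outside their union.

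Condition on a past in which block $i$ starts at $a_i$. Its first $N_i$ iterations move at most $Mh_i\le1$ in total, so the projection is inactive. They end at
$$b_i=a_i-\frac{h_i}{N_i}\sum_k\nabla F(\theta_k)-\xi_i,\qquad\xi_i=\frac{h_i}{N_i}\sum_k\big[J_{\mathcal C^\delta}(\theta_k,v_k)-\nabla F(\theta_k)\big],$$
where the sums run over these iterations. Each bracket has conditional mean zero and second moment at most $M^2$, so $\mathbb E\|\xi_i\|^2\le M^2h_i^2/N_i\le1/N_i$. By Chebyshev's inequality, $\|\xi_i\|\le2^{-i-2}$ except with probability at most $2^{-i-2}$.

When this bound holds, $\|\nabla F(\theta_k)-\nabla F(a_i)\|\le\rho Mh_i$ gives $\|b_i-a_{i+1}\|\le\kappa_i$. Since $F$ does not depend on $z$, the last coordinate of $b_i$ is within $2^{-i-2}$ of $2^{-i}$. Hence $b_i\in U_i$, and the final iteration of the block lands exactly on $a_{i+1}$.

The probability that some block fails is at most $\sum_{i\ge0}2^{-i-2}=1/2$. If none fails, $(a_i)$ is a subsequence of $(\theta_k)$, which therefore has no limit. ∎
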